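# Borrowed horizons: Certifying new variant counts across two populations with a common power law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a large pilot study of one population make up for a small pilot study of another? We study prediction intervals for new total and new shared variants that are valid whatever the variant frequencies, assuming no linkage disequilibrium. We evaluate their length when the two populations follow a common power law, with a general law for the ratio $W$ of the two frequencies of a rare variant. For a follow-up of size of order $n$, two pilots of size $O(n/\log n)$ never give vanishing relative length. Once one pilot is much larger than $n/\log n$, the other can be much smaller than $n/\log n$ if and only if the law of $\pm\sqrt W$ is determined by its characteristic function on every neighborhood of zero. With such a large pilot, we also find the exact limiting optimal interval when the small pilot has order $n/\log n$, or size $n^\beta$ with $\beta$ outside a discrete set. One procedure attains all these limits.

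## 1 Introduction

Sequencing effort is spread unevenly. Some ancestries and cancer types have been studied in depth, while others have only a small pilot study. An experimenter planning a follow-up would like the well-studied population to help forecast discoveries in the other. A joint prior on the variant frequencies delivers such forecasts [Anonymous; Shen et al., 2024]. But far beyond the pilot, it is unclear how much of a forecast rests on the data and how much on the prior. We determine when the data alone justify sharing information between two power-law populations.

More precisely, we predict the number of new variants in a follow-up, either in total or shared by the two populations. We require a prediction interval to have correct coverage for all frequencies, including those for which the populations are unrelated. We then ask how short it can be at a given pair of populations. If its relative length can tend to zero, we call the count *certifiable*.

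**Related work.** In one population, $N$ samples support worst-case prediction for follow-ups of size $o(N\log N)$ and no further [Orlitsky et al., 2016, Valiant and Valiant, 2016]. Polyanskiy and Wu [2019] and Eriksson [2026] sharpen the rates. Raghunathan et al. [2017] reach the same horizon for several populations, with a guarantee governed by the largest extrapolation factor. So their horizon is set by the worst-sampled population. Longer horizons are available if one trusts a power law [Favaro and Naulet, 2023] or a Bayesian model [Masoero et al., 2022, Shen et al., 2024, Stolf et al., 2026].

The closest work is by Eden et al. [2021]. They beat the logarithmic barrier for support size estimation, given a predictor that is promised to approximate every probability within a constant factor. Our intervals receive no such promise. Our side information is also a finite sample, and it misses almost all the variants to be counted.

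**Our contribution.** For two populations with a common power law, we give a necessary and sufficient condition for the larger pilot to extend the horizon of the smaller (Theorem 1). The condition is uniqueness in the extension problem of Krein [1940]. We also characterize when the gain covers every subpolynomial factor, and when it is polynomial. These criteria come from exact formulas for the limiting optimal interval (Theorems 2 and 3). In Section 3 we show that gamma-distributed frequency ratios permit borrowing. Lognormal ratios do not, and neither does the near-conjugate prior of Anonymous in its power-law range.

## 2 Setup and our results

**Setup.** A *rate measure* is a measure $\nu$ on $[0,1]^2\setminus\{0\}$ with $\int(\theta_1+\theta_2)\,d\nu<\infty$. The frequency pairs $(\theta_1,\theta_2)$ of the variants form a Poisson point process with rate $\nu$, and the variants carry independent uniform labels. Each sample from population $i$ exhibits a variant with probability $\theta_i$, independently across samples and variants.

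The pilot has size $(N_1,N_2)$ and the follow-up has size $(M_1,M_2)$. We call population 2 the *reference*. Among variants absent from the pilot, $U$ counts either those seen in the follow-up (the *total* count) or those seen in both follow-up populations (the *shared* count). It is Poisson, and we write $\lambda(\nu)$ for its mean.

Fix $\alpha\in(0,1/2)$. An interval $I$ computed from the pilot, possibly with randomization, is *valid* if $\mathbb P_\nu(U\in I)\ge1-\alpha$ for every rate measure $\nu$.

**Our method for making predictions.** For $0\le \ell\le N_2$, let $T_{0,\ell}$ count the variants seen in the first $\ell$ reference samples. For $1\le j\le N_1$, let $T_{j,\ell}$ count the variants that are absent from those $\ell$ samples and appear at least $j$ times in the pilot of population 1. Write $\tau_{j,\ell}(\nu)=\mathbb E_\nu T_{j,\ell}$ and $c_N^2=\log\{4(N_1+1)(N_2+1)/\alpha\}$. Define
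$$
\mathcal C=\Big\{\nu':\ \big|\sqrt{T_{j,\ell}}-\sqrt{\tau_{j,\ell}(\nu')}\big|\le c_N\text{ for all }j,\ell\Big\}.
$$
Let $\hat I$ be the smallest interval containing every $u\ge0$ such that $|\sqrt u-\sqrt{\lambda(\nu')}|\le c_N$ for some $\nu'\in\mathcal C$.

The endpoints come from two linear programs over $\nu'$. This type of construction follows Efron and Thisted [1976], Gravel [2014], Zou et al. [2016], and Ignatiadis and Wager [2022]. The interval $\hat I$ is valid at all sample sizes, even conditionally on the frequencies (Appendix S1).

**Power-law populations.** We evaluate length at the following rate measures. Fix $\sigma\in(0,1)$ and let
$$
\kappa(dy)=\frac{\sigma}{\Gamma(1-\sigma)}\,y^{-1-\sigma}dy,\qquad\text{so that}\qquad\int(1-e^{-sy})\,\kappa(dy)=s^\sigma .
$$
Let $P$ be a probability measure on $[0,\infty)$ with $0<\int w^\sigma dP<\infty$. We call it the *ratio law*. Let $\nu_0$ be the image of $\kappa(d\theta_2)P(dw)$ under $\theta_1=w\theta_2$.

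**Assumption (R).** On some square $[0,\delta_0]^2$ we have $d\nu=h\,d\nu_0$, where $h$ is bounded and tends to some $\gamma>0$ at the origin. Outside the square, the rate measure $\nu$ is arbitrary.

The interval $\hat I$ uses neither (R) nor any of its parameters.

We let $n\to\infty$ with $(M_1,M_2)=(\lfloor an\rfloor,\lfloor bn\rfloor)$ and $N_1,N_2=o(n)$. Here $a>0$ and $b\ge0$, with $b>0$ for the shared count. Taking $b=0$ gives a follow-up in population 1 alone. Put $V=\gamma n^\sigma$ and
$$
\varphi(x,y)=1-e^{-ax-by}\quad\text{(total)},\qquad \varphi(x,y)=(1-e^{-ax})(1-e^{-by})\quad\text{(shared)}.
$$
Let $\Psi(w)=\int\varphi(wy,y)\,\kappa(dy)$. It equals $(aw+b)^\sigma$ for the total count and $(aw)^\sigma+b^\sigma-(aw+b)^\sigma$ for the shared count. Writing $Qf=\int f\,dQ$, we have $U/V\to P\Psi>0$ in probability.

The count is *certifiable* if some sequence of valid intervals has length $o(V)$ in $\mathbb P_\nu$-probability.

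**When information can be borrowed.** For $L>0$, let $\mathcal K_L(P)$ be the set of probability measures $Q$ on $[0,\infty)$ with
$$
\int\cos(\xi\sqrt w)\,Q(dw)=\int\cos(\xi\sqrt w)\,P(dw)\qquad\text{for all }|\xi|\le L .
$$
Set $\mathcal K_\infty(P)=\{P\}$. We call $P$ *locally determinate* if $\mathcal K_L(P)=\{P\}$ for every $L>0$; see Krein [1940] and Mitkovski and Poltoratski [2015] for this uniqueness problem. We call $P$ *moment determinate* if its moments are finite and no other law on $[0,\infty)$ shares them.

**Theorem 1** (Criteria for borrowing). *Assume (R), and take either count.*

*(a) If $\max(N_1,N_2)=O(n/\log n)$, the count is not certifiable.*

*For the remaining parts, fix any reference size with $n/\log n\ll N_2\ll n$.*

*(b) If $N_1\gg n/\log n$, the count is certifiable.*

*(c) If $P$ is locally determinate, the count is certifiable for some $N_1=o(n/\log n)$. Otherwise it is not certifiable for any $N_1=O(n/\log n)$.*

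*(d) The count is certifiable for every $N_1=n^{1-o(1)}$ if and only if $P$ is moment determinate.*

*(e) The count is certifiable for some $N_1\le n^\beta$ with $\beta<1$ if and only if $P$ has finite support.*

*The interval $\hat I$ achieves each positive statement.*

Parts (a) and (b) are the familiar logarithmic horizon, here for valid intervals and at each individual $\nu$. Parts (c)–(e) say when the reference moves that horizon.

**The optimal intervals.** We call a closed interval $J\subset[0,\infty)$ the *optimal limit* if two conditions hold.

1. For each $\epsilon>0$, $\hat I/V$ lies in the $\epsilon$-neighborhood of $J$ with probability tending to one.
2. Every sequence of valid intervals $I$ has $\liminf\mathbb P_\nu(I/V\supset J')\ge1-2\alpha$ for each compact $J'$ in the interior of $J$.

**Theorem 2** (Logarithmic regime). *Assume (R), $n/\log n\ll N_2\ll n$, and $4\sigma N_1(\log n)/n\to\Omega^2\in(0,\infty]$. For either count, the optimal limit is*
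$$
\left[\ \int\inf_{Q\in\mathcal K_{\Omega\sqrt y}(P)}\int\varphi(wy,y)\,Q(dw)\,\kappa(dy),\quad \int\sup_{Q\in\mathcal K_{\Omega\sqrt y}(P)}\int\varphi(wy,y)\,Q(dw)\,\kappa(dy)\ \right].
$$

Informally, the reference sorts the unseen variants by their rescaled frequency $y=n\theta_2$. Within each class, the small pilot reveals the cosine transform of $\sqrt{n\theta_1}$ up to frequency $\Omega$, and nothing more.

For smaller pilots we need Gaussian quadrature. Write $m_j(Q)=\int w^j dQ$. Let $\iota(Q)$ count the support points of $Q$, with positive points counted twice and the origin once. If $m_s(P)<\infty$, there is a unique probability measure $G_s$ on $[0,\infty)$ that has the moments of $P$ up to order $s$ and satisfies $\iota(G_s)\le s+1$ [Karlin and Studden, 1966, Chapter V]. It is $P$ itself when $\iota(P)\le s+1$. Otherwise it is the Gauss rule for odd $s$ and the Gauss–Radau rule for even $s$. Thus $G_0=\delta_0$, and we set $G_{-1}=\delta_\infty$.

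**Theorem 3** (Polynomial regime). *Assume (R), $n/\log n\ll N_2\ll n$, and $N_1=\lfloor n^\beta\rfloor$, where $\beta\in(0,1)$ and $k<\sigma/(1-\beta)<k+1$ for an integer $k\ge0$. Let $r$ be the largest integer $j\le k$ with $m_j(P)<\infty$. For either count, the optimal limit is the interval $J_k$ with endpoints $G_{r-1}\Psi$ and $G_r\Psi$.*

Moment bounds for unseen species go back to Harris [1959] and Chao [1984]. Theorem 3 identifies which moments a two-population pilot supplies, and it shows that no valid procedure improves on the resulting bounds.

## 3 Examples

We use two classical tests [Akhiezer, 1965]. Carleman's condition $\sum_j m_j(P)^{-1/(2j)}=\infty$ implies moment determinacy. In the other direction, suppose $P$ has a density $p$ satisfying Krein's condition
$$
\int_0^\infty\frac{\log p(u^2)}{1+u^2}\,du>-\infty. \tag{1}
$$
Then $P$ is not locally determinate (Appendix S5). Throughout this section, $n/\log n\ll N_2\ll n$.

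**Identical populations.** The fully dependent three-parameter beta process (d3BP) with discount $\sigma\in(0,1)$ has $P=\delta_1$. A pilot of size $n^\beta$ suffices for $\beta>1-\sigma/2$ and fails for $\beta<1-\sigma/2$. The procedure is never told that the populations agree.

**The near-conjugate prior.** This prior has density proportional to
$$
(\theta_1+\theta_2)^{-\alpha_0}\prod_{i=1}^2\theta_i^{\sigma_i-1}(1-\theta_i)^{c_i-1}.
$$
When $\sigma=\alpha_0-\sigma_1-\sigma_2\in(0,1)$, it satisfies (R) with $p(w)\propto w^{\sigma_1-1}(1+w)^{-\alpha_0}$. Condition (1) holds. So even when this prior generates the data, no pilot with $N_1=O(n/\log n)$ can certify its forecasts. Their precision in that range depends on trusting the model.

**A sharp change in the tails.** Let $P(W>w)=\exp(-w^s)$. For $s\ge1/2$, Carleman's condition holds, and any $N_1=n^{1-o(1)}$ suffices. For $s<1/2$, condition (1) holds, and every $N_1=O(n/\log n)$ fails. Gamma and bounded ratios fall on the first side, and lognormal ratios on the second.

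**A staircase of intervals.** Take a standard exponential $P$, $\sigma=1/2$, $a=1$, and $b=0$. The true limit of $U/V$ is $\Gamma(3/2)\approx0.886$. Theorem 3 gives the following, to three decimals.

| Exponent $\beta$ of $N_1$ | Optimal limit |
|---|---|
| $(0,1/2)$ | $[0,\infty)$ |
| $(1/2,3/4)$ | $[0,1]$ |
| $(3/4,5/6)$ | $[0.707,1]$ |
| $(5/6,7/8)$ | $[0.707,0.924]$ |
| $(7/8,9/10)$ | $[0.798,0.924]$ |

**Moments do not decide whether borrowing is possible.** Every law on $\{1,4,4^2,\dots\}$ is locally determinate (Appendix S5). The choice $P(\{4^m\})\propto4^{-m}$ has infinite mean, yet the reference extends the horizon.

**Discussion.** Our length results are asymptotic. Assumption (R) excludes unequal exponents, logarithmic growth, and infinitely many variants private to population 1. We do not find exact endpoints when both pilots are $O(n/\log n)$, when $\sigma/(1-\beta)$ is an integer, or for general $P$ between our two regimes. We also leave open the exact threshold for laws that are locally determinate but not moment determinate.

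# Appendix

## S1 Preliminaries

The positive constants $C,c$ do not depend on $n$ and may change from line to line. We write $t_i=n/N_i\to\infty$, and we use $\mathrm{Bin}$ and $\mathrm{Poi}$ for probability mass functions. We need two standard bounds.

- Poisson approximation: $\sum_j|\mathrm{Bin}(j;N,\theta)-\mathrm{Poi}(j;N\theta)|\le2N\theta^2$.
- Poisson processes with finite intensities $p,p'$ satisfy $\mathrm{TV}\le\int|p-p'|$ and $\mathrm{TV}^2\le\int(\sqrt p-\sqrt{p'})^2$.

In particular, the total variation distance between two pilot laws is at most the $\ell_1$ distance between their expected numbers of $(k_1,k_2)$-tons. These are the variants seen $k_i$ times in population $i$.

### S1.1 Validity

**Proposition S1.** *The interval $\hat I$ is valid, both marginally and conditionally on the frequencies.*

*Proof.* Let $T$ be Poisson, or a sum of independent Bernoulli variables, with mean $\tau$. Chernoff's bound and the inequality $u\log(u/\tau)-u+\tau\ge(\sqrt u-\sqrt\tau)^2$ give
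$$
\mathbb P\big(|\sqrt T-\sqrt\tau|>z\big)\le2e^{-z^2}. \tag{S1}
$$
Apply this with $z=c_N$ to $U$ and to each $T_{j,\ell}$, and take a union bound. For the conditional statement, let $\nu'$ be the counting measure of the frequency pairs. □

### S1.2 Rescaling

The *rescaling* of a rate measure $\nu'$ is the image $\Lambda'$ of $\nu'/V$ under $\theta\mapsto(x,y)=n\theta$. Put $\Phi_n(\nu')=\int\varphi\,d\Lambda'$.

Let $\Lambda_n^0$ be the rescaling of the true $\nu$. On $[0,n\delta_0]^2$ it equals $\gamma^{-1}h(x/n,y/n)\,\kappa(dy)P(dw)$ with $x=wy$. Its remaining mass is $O(1/V)$. Dominated convergence gives $\Phi_n(\nu)\to P\Psi$.

Let $\pi(\nu')=\tau_{0,N_2}(\nu')+\tau_{1,N_2}(\nu')$ be the expected number of distinct pilot variants. It bounds every $\tau_{j,\ell}(\nu')$, and $\pi(\nu)=O(1+N_1^\sigma+N_2^\sigma)=o(V)$.

The probability that a variant meets the follow-up condition in the definition of $U$ is $(1+o(1))\varphi(x,y)$, uniformly on $[0,n]^2$. Excluding the pilot variants lowers the mean by at most $\pi(\nu')$. Hence, uniformly in $\nu'$,
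$$
\lambda(\nu')/V=(1+o(1))\,\Phi_n(\nu')+O(\pi(\nu')/V). \tag{S2}
$$

Write $f_s(w)=1-e^{-sw}$. For both counts,
$$
\varphi(wy,y)=A(y)+B(y)f_{ay}(w),\qquad A\ge0,\quad B>0. \tag{S3}
$$
Here $(A,B)=(1-e^{-by},e^{-by})$ for the total count and $(A,B)=(0,1-e^{-by})$ for the shared count.

### S1.3 Quadrature bounds

The next lemma is a form of the classical Chebyshev–Markov inequalities.

**Lemma S2.** *Let $m_r(P)<\infty$. Let $Q$ be a probability measure on $[0,\infty]$ with $m_j(Q)=m_j(P)$ for $j<r$ and $m_r(Q)\le m_r(P)$. Then, for every $c>0$, $Qf_c$ lies between $G_{r-1}f_c$ and $G_rf_c$, and the odd index gives the upper bound. If $r\ge1$, then $m_r(G_{r-1})\le m_r(P)$, strictly when $P$ has infinite support.*

*Proof.* Take $s\in\{r-1,r\}$. The cases $s\le0$ say only that $0\le Qf_c\le1$.

For $s\ge1$, choose interpolation nodes of total multiplicity $s+1$ that include the support of $G_s$. Take all nodes double, except for a simple node at $0$ when $s$ is even. The monic node polynomial $\omega_s$ is then nonnegative on $[0,\infty)$.

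Let $p$ be the Hermite interpolant of $f_c$, of degree at most $s$. The $j$th derivative of $f_c$ has sign $(-1)^{j-1}$. So $f_c-p$ has sign $(-1)^s$, and the coefficient of $w^s$ in $p$ has sign $(-1)^{s-1}$. For odd $s$ we get $Qf_c\le Qp\le Pp=G_sf_c$. For even $s$ both inequalities reverse.

Finally, $m_r(P)-m_r(G_{r-1})=P\omega_{r-1}$, where $\omega_0(w)=w$. This gives the last claim. □

## S2 What the reference pilot resolves

In Appendices S2 and S3 we assume $t_2=o(\log n)$. Call a sequence of rate measures $\nu_n$ *compatible* if
$$
\max_{j,\ell}\big|\sqrt{\tau_{j,\ell}(\nu_n)}-\sqrt{\tau_{j,\ell}(\nu)}\big|\le3c_N .
$$
We write $\Lambda_n$ for its rescaling. Compatibility implies $\pi(\nu_n)=o(V)$ and
$$
|\tau_{j,\ell}(\nu_n)-\tau_{j,\ell}(\nu)|\le C\big(\sqrt{\tau_{j,\ell}(\nu)\log n}+\log n\big). \tag{S4}
$$

The next lemma recovers reference frequencies on the scale $1/n$. It allows measures that grow polynomially, which we need when we weight variants by powers of $x$.

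**Lemma S3** (Deconvolution). *Let $\mu_n,\mu_n^0$ be finite positive measures on $[0,n]$. Suppose that $\mu_n^0\to\mu$ vaguely on $[0,\infty)$, that $\sup_n\int(1+y)^{-p}d\mu_n^0<\infty$ for some $p\ge0$, and that*
$$
\max_{N_2/4\le\ell\le3N_2/4}\Big|\int(1-y/n)^\ell\,d(\mu_n-\mu_n^0)\Big|=O(n^{-c}). \tag{S5}
$$
*Then $\mu_n\to\mu$ vaguely on $[0,\infty)$.*

*Proof.* Choose integers $d$ with $t_2\ll d\ll\log n$. Put $\ell_0=\lceil N_2/4\rceil$, $\ell_1=\lfloor N_2/(4d)\rfloor$, and $\varepsilon=\sqrt{2\ell_1/n}$. Then $\varepsilon\to0$ and $d\varepsilon\to\infty$. Define the increasing function $v_n(y)\in[0,\pi/(2\varepsilon)]$ by
$$
\cos(\varepsilon v_n(y))=(1-y/n)^{\ell_1}. \tag{S6}
$$
We have $v_n(y)\to\sqrt y$ locally uniformly, and $v_n(y)^2\asymp\min(y,n/\ell_1)$ on $[0,n]$.

Put $q=p+1$. Let $F$ be even and continuous, with compactly supported Fourier transform and $|F(v)|\le C(1+v^2)^{-q}$. Its periodization
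$$
F_n(v)=\sum_{i\in\mathbb Z}F(v+2\pi i/\varepsilon)
$$
is an even trigonometric polynomial in $\varepsilon v$ of degree $O(1/\varepsilon)$. So for large $n$ it is a polynomial of degree at most $d$ in $\cos(\varepsilon v)$, bounded by $C$ on $[-1,1]$.

The absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Hence those of our polynomial sum to at most $C3^d=n^{o(1)}$. By (S5) and (S6), the function $H_n(y)=(1-y/n)^{\ell_0}F_n(v_n(y))$ satisfies $\int H_n\,d(\mu_n-\mu_n^0)\to0$.

Now $H_n(y)\to F(\sqrt y)$ locally uniformly, and $|H_n(y)|\le C(1+y)^{-q}$. For $y\le n/\ell_1$, this bound follows from $v_n^2\asymp y$. For $y>n/\ell_1\ge t_2^2$, it follows from $(1-y/n)^{\ell_0}\le e^{-\sqrt y/4}$. The assumptions on $\mu_n^0$ therefore give
$$
\int H_n\,d\mu_n\to\int F(\sqrt y)\,d\mu. \tag{S7}
$$

There is an admissible function $F_*\asymp(1+v^2)^{-q}$. To obtain it, convolve $(1+v^2)^{-q}$ with a nonzero, nonnegative, even Schwartz function whose Fourier transform has compact support.

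Take a smooth compactly supported $\chi$ on $[0,\infty)$ and $\eta>0$. Functions with compactly supported Fourier transform are dense in the Schwartz space. So some admissible $F$ has $|\chi(v^2)-F(v)|\le\eta F_*(v)$ for all $v$. Periodize this inequality, apply (S7) to $F$ and $F_*$, and let $\eta\to0$. Since $\mu_n$ is positive, we obtain
$$
\int\chi(v_n(y)^2)(1-y/n)^{\ell_0}\,d\mu_n\to\int\chi\,d\mu .
$$
The function $v_n$ is increasing, and $v_n^2\to y$ and $(1-y/n)^{\ell_0}\to1$ locally uniformly. So the display gives first local boundedness of $\mu_n$ and then vague convergence. □

**Lemma S4** (The reference marginal). *For a compatible sequence, the $y$-marginal of $\Lambda_n$ converges vaguely on $(0,\infty)$ to $\kappa$. Moreover,*
$$
\lim_{\eta\to0}\limsup_n\int_{y\notin[\eta,1/\eta]}\min(1,y)\,d\Lambda_n=0 .
$$

*Proof.* Let $m=\lfloor N_2/4\rfloor$. Weight the $y$-marginals of $\Lambda_n$ and $\Lambda_n^0$ by $4t_2\{1-(1-y/n)^m\}$. This weight is at most $\min(y,4t_2)$, and its ratio to $y$ tends to one locally uniformly.

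The weighted integral of $(1-y/n)^\ell$ is $4t_2(\tau_{0,\ell+m}-\tau_{0,\ell})/V$. So (S4) gives (S5), and the weighted marginal of $\Lambda_n$ converges vaguely on $[0,\infty)$ to $y\,\kappa(dy)$. This proves the first claim and handles $y<\eta$.

For large $y$, fix $\delta>0$ and use the notation of (S6). Put $i=\lfloor\delta/\varepsilon\rfloor$, $\vartheta=\varepsilon v_n(y)$, and
$$
R_n(y)=1-\Big(\frac{\sin(i\vartheta/2)}{i\sin(\vartheta/2)}\Big)^2 .
$$
This is a polynomial in $\cos\vartheta$ of degree at most $d$. It is bounded by one on $[-1,1]$ and vanishes at $1$. So it is a combination of the functions $1-(1-y/n)^\ell$, $\ell\le N_2$, whose absolute coefficients sum to at most $n^{o(1)}$. By (S4), $\int R_n\,d(\Lambda_n-\Lambda_n^0)\to0$.

Also $0\le R_n\le C\min(1,\delta^2y)$, and for large $n$ we have $R_n\ge1/2$ on $y\ge36/\delta^2$. Hence $\limsup_n\Lambda_n(y\ge36/\delta^2)\le C\delta^{2\sigma}$. Let $\delta\to0$. □

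## S3 Upper bounds in Theorems 2 and 3

Apply (S1) with $z=2c_N$. With probability tending to one, every member of $\mathcal C$ satisfies the compatibility inequality. By (S2) and $c_N^2=o(V)$, the first condition of an optimal limit then follows from the next proposition.

**Proposition S5.** *Let $\nu_n$ be compatible.*

*(i) In the setting of Theorem 2, the distance from $\Phi_n(\nu_n)$ to the stated interval tends to zero.*

*(ii) If $t_1^k/V=O(n^{-c})$, the distance from $\Phi_n(\nu_n)$ to $J_k$ tends to zero.*

*Proof.* It suffices to argue along a further subsequence of any given subsequence. By Lemma S4, we may assume that $\Lambda_n$ converges vaguely on $[0,\infty]\times(0,\infty)$. The limit has the form $\kappa(dy)Q_y(dw)$, where $x=wy$ and each $Q_y$ is a probability measure on $[0,\infty]$. Write $t=t_1$, and let $X\sim\mathrm{Binomial}(N_1,x/n)$.

*Step 1: constraints on $Q_y$ in case (i).* Let
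$$
h_j(z)=\sum_{i=0}^j\frac{j!}{(j-i)!}\frac{(-4z^2)^i}{(2i)!}=\frac{H_{2j}(z)}{H_{2j}(0)},
$$
where $H_m$ is the Hermite polynomial. The Poisson factorial moments give $\sum_j\mathrm{Poi}(j;s)h_j(z)=\cos(2z\sqrt s)$. Cramér's inequality states that $|H_m(z)|\le1.09\sqrt{2^m m!}\,e^{z^2/2}$ [Abramowitz and Stegun, 1964, 22.14.17]. It gives $|h_j(z)|\le2\sqrt{2j+1}\,e^{z^2/2}$.

Fix $0<\xi<\Omega$ and $\rho\in(0,1)$ with $\xi^2/\rho<\Omega^2$. Define
$$
\psi(j)=\frac{\rho^j}{\xi}\int_0^\xi h_j\Big(\frac u2\sqrt{t/\rho}\Big)du,\qquad g_n(x)=1-e^{-(1-\rho)x/t}\,\frac{\sin(\xi\sqrt x)}{\xi\sqrt x}.
$$
Then $\psi(0)=1$ and $1-\sum_j\mathrm{Poi}(j;x/t)\psi(j)=g_n(x)$. Also $g_n\asymp\min(1,x)$. Since $4(\log V)/t\to\Omega^2$,
$$
|\psi(j)|\le2\sqrt{2j+1}\,\rho^je^{\xi^2t/(8\rho)}\le C\rho^{j/2}V^{1/2-c}.
$$

The binomial version of $g_n$ is
$$
\tilde g_n(x)=1-\mathbb E\psi(X)=\sum_{j\ge1}\{\psi(j-1)-\psi(j)\}\,\mathbb P(X\ge j).
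$$
By (S4), $\int\tilde g_n(x)(1-y/n)^\ell\,d(\Lambda_n-\Lambda_n^0)=O(V^{-c}\sqrt{\log n})$ uniformly in $\ell$.

For large $n$ we have $|\tilde g_n-g_n|\le n^{-1/3}\min(1,x)$. When $x\le\log^3n$, Poisson approximation bounds the difference by $CV^{1/2}x^2/n$. When $x>\log^3n$, both expectations of $|\psi|$ are at most $CV^{1/2}e^{-cx/t}$, and $t=O(\log n)$.

Moreover $\min(1,x)\le2t\,\mathbb P(X\ge1)$. So $\min(1,x)$ has integral $O(\log n)$ under both $\Lambda_n$ and $\Lambda_n^0$. Thus (S5) holds for the $y$-marginals of $g_n\Lambda_n$ and $g_n\Lambda_n^0$.

Let $g(x)=1-\sin(\xi\sqrt x)/(\xi\sqrt x)$. Lemma S3 shows that
$$
\text{the $y$-marginal of }g_n\Lambda_n\ \longrightarrow\ \Big(\int g(wy)\,P(dw)\Big)\kappa(dy)\quad\text{vaguely on }[0,\infty). \tag{S8}
$$
The function $g$ is continuous on $[0,\infty]$, and $g_n\to g$ uniformly. So for almost every $y$,
$$
\int g(wy)\,Q_y(dw)=\int g(wy)\,P(dw)
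$$
for all rational $\xi\in(0,\Omega)$, and then for all $\xi\in(0,\Omega)$ by continuity. Letting $\xi\to0$ shows that $Q_y(\{\infty\})=0$. Multiplying by $\xi$ and differentiating shows that $Q_y\in\mathcal K_{\Omega\sqrt y}(P)$.

*Step 2: constraints on $Q_y$ in case (ii).* For $1\le j\le r$, put $g_{n,j}(x)=j!\,t^j\,\mathbb P(X\ge j)$. This function is increasing and at most $x^j$. It tends to $x^j$ locally uniformly, and it satisfies $g_{n,j}\asymp\min(x,t)^j$.

The $y$-marginal of $g_{n,j}\Lambda_n^0$ is at most $Cy^j\kappa(dy)$ plus a measure of mass $O(t^j/V)$. It converges vaguely to $m_j(P)y^j\kappa(dy)$. In particular, $\tau_{j,\ell}(\nu)\le CVt^{-j}t_2^j$ for $\ell\ge N_2/4$.

Multiplying (S4) by $j!\,t^j/V$ now gives (S5). So (S8) holds with $g_{n,j}$ and $x^j$ in place of $g_n$ and $g$.

Truncating $x$ at a level $K$ and letting $K\to\infty$ gives $m_j(Q_y)\le m_j(P)$ for almost every $y$. For $j<r$ and large $n$, we have $g_{n,j}\mathbf 1(x>K)\le Cg_{n,j+1}/K$. This uniform integrability gives $m_j(Q_y)=m_j(P)$. So Lemma S2 applies to $Q_y$.

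*Step 3: conclusion.* By (S3),
$$
\int_{\eta\le y\le1/\eta}\varphi\,d\Lambda_n\to\int_\eta^{1/\eta}\{A(y)+B(y)\,Q_yf_{ay}\}\,\kappa(dy).
$$
Steps 1 and 2 bound the integrand by the integrands of the claimed endpoints. It remains to control the region $y\notin[\eta,1/\eta]$.

For the shared count, $\varphi\le C\min(1,y)$, so Lemma S4 suffices. For the total count, $\varphi\le1$ and $\varphi\le C\min(1,x)+C\min(1,y)$. So we need only that $\limsup_n\int_{y<\eta}\min(1,x)\,d\Lambda_n\to0$ as $\eta\to0$. This follows from (S8), applied to $g_n$ in case (i) and to $g_{n,1}$ in case (ii) with $r\ge1$.

If $r=0$, the upper endpoint for the total count is infinite. The lower bound holds because $\varphi\ge0$. □

## S4 Lower bounds

Call a number $z$ *hidden* if there are rate measures $\nu_n$ such that $\Phi_n(\nu_n)\to z$ and the pilot laws under $\nu_n$ and $\nu$ have total variation distance tending to zero. The true value $P\Psi$ is hidden. A hidden value stays hidden when the pilot shrinks.

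**Lemma S6.** *If $z_-<z_+$ are hidden and $\epsilon>0$, every sequence of valid intervals satisfies*
$$
\liminf\mathbb P_\nu\big(I/V\supset[z_-+\epsilon,z_+-\epsilon]\big)\ge1-2\alpha .
$$
*In particular, the count is not certifiable.*

*Proof.* Let $\nu_n$ hide $z$. The number of pilot variants is Poisson, so closeness of the pilot laws gives $\pi(\nu_n)=o(V)$. By (S2), $U/V\to z$ in probability under $\nu_n$.

Validity implies that $I/V$ comes within $\epsilon$ of $z$ with probability at least $1-\alpha-o(1)$ under $\nu_n$. This event depends only on the pilot and the randomization, so the same bound holds under $\nu$. Apply it to $z_-$ and $z_+$. □

So for the second condition of an optimal limit, it suffices to find hidden values approaching both endpoints. We specify each $\nu_n$ by adding a signed measure to $\Lambda_n^0$.

### S4.1 Polynomial regime

**Proposition S7.** *If $Vt_1^{-k-1}\to0$, every interior point of $J_k$ is hidden.*

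*Proof.* Let $\mathcal D$ be the convex set of compactly supported finite signed measures $D$ on $[0,\infty)$ with $P+D\ge0$. Take $D\in\mathcal D$ whose moments of orders $0,\dots,k$ vanish. Add to $\Lambda_n^0$ the measure
$$
(1-\eta)\,\mathbf 1(\eta\le y\le1/\eta)\,\kappa(dy)D(dw),\qquad x=wy .
$$
By (R), the sum is nonnegative for large $n$.

In the expansion
$$
\mathrm{Bin}(j;N_1,\theta)=\sum_{i\ge j}(-1)^{i-j}\binom{N_1}{i}\binom ij\theta^i,\qquad\theta=wy/n,
$$
the terms with $i\le k$ integrate to zero against $D$. So the expected $(k_1,k_2)$-ton counts change in $\ell_1$ by at most
$$
CV\sum_{i>k}(C/t_1)^i/i!=O(Vt_1^{-k-1}).
$$
This produces hidden values that tend to $P\Psi+D\Psi$ as $\eta\to0$. Scaling $D$ by a factor in $[0,1]$ also hides the intermediate values.

If $\iota(P)\le k$, then $J_k$ is a single point and there is nothing to prove. So suppose $\iota(P)>k$, and let $f$ be $\Psi$ or $-\Psi$. For $m\in\mathbb R^{k+1}$, let $v(m)$ be the supremum of $Df$ over $D\in\mathcal D$ with moment vector $m$. It remains to show that
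$$
Pf+v(0)\ge\max(G_{r-1}f,\,G_rf).
$$

The origin is interior to the set of attainable moment vectors. Otherwise some nonzero polynomial $p$ of degree at most $k$ would have $Dp\ge0$ on $\mathcal D$. Taking $D=\delta_w$ and $D=-P|_{[0,K]}$ would show that $p\ge0$ on $[0,\infty)$ and that $p$ vanishes on the support of $P$. This would force $\deg p\ge\iota(P)>k$.

We may assume $v(0)<\infty$. The concave function $v$ then has a supergradient at $0$. That is, some polynomial $p$ of degree at most $k$ satisfies
$$
D(f-p)\le v(0)\qquad\text{for all }D\in\mathcal D .
$$
Large multiples of $\delta_w$ give $p\ge f$. Taking $D=-P|_{[0,K]}$ and $K\to\infty$ gives $P(p-f)\le v(0)$. So $p$ is $P$-integrable, and $\deg p\le r$.

Hence $Pf+v(0)\ge Pp=G_rp\ge G_rf$. If $r\ge1$, the coefficient of $w^r$ in $p$ is nonnegative, because $f$ is sublinear. Lemma S2 then gives $Pp\ge G_{r-1}p\ge G_{r-1}f$. If $r=0$, the constant $p$ is at least $\sup f\ge G_{-1}f$. □

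This completes the proof of Theorem 3.

### S4.2 Signed measures with a spectral gap

We use Theorem 63 of de Branges [1968], which states the following. Let $K\ge1$ be a function on $\mathbb R$ such that $\log K$ is uniformly continuous and $\int\log K(u)/(1+u^2)\,du=\infty$. If $\int K\,d|\mu|<\infty$ and the Fourier transform of $\mu$ vanishes on an interval around zero, then $\mu=0$.

Our use of generating functions and exponential tilting follows the approach of Polyanskiy and Wu [2019].

**Lemma S8.** *Let $D\neq0$ be a finite signed measure on $[0,\infty)$. Suppose that $\hat D(\xi)=\int\cos(\xi\sqrt w)\,D(dw)$ vanishes for $|\xi|\le L$, where $L>0$.*

*(i) For $s>0$ and $j\ge0$,*
$$
\Big|\int\mathrm{Poi}(j;sw)\,D(dw)\Big|\le4\|D\|\sqrt{j+2}\;e^{-L^2/(8s)} .
$$

*(ii) For each $\epsilon\in(0,1)$ and all large $u$, we have $|D|\{w:u\le\sqrt w\le(1+\epsilon)u\}\ge e^{-\epsilon u}$.*

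*Proof.* (i) For $\operatorname{Re}\zeta>0$, the Gaussian Fourier identity gives
$$
\int e^{-\zeta w}D(dw)=(4\pi\zeta)^{-1/2}\int_{|\xi|>L}e^{-\xi^2/(4\zeta)}\hat D(\xi)\,d\xi. \tag{S9}
$$
Take $\zeta=s(1-z)$ with $|z|<1$. The left side is then the generating function of the integrals in (i). Since $\operatorname{Re}(1/\zeta)\ge1/(2s)$, its modulus is at most $\sqrt2\,\|D\|\,|1-z|^{-1/2}e^{-L^2/(8s)}$. Apply Cauchy's estimate on the circle $|z|=1-1/(j+2)$.

(ii) Suppose the bound fails along a sequence with $u_1\ge1$ and $u_{i+1}>2u_i$. Let $\mu$ be the symmetrized image of $D$ under $w\mapsto\sqrt w$. Let $\log K(u)$ be the distance from $u$ to the complement of $\bigcup_i[u_i,(1+\epsilon)u_i]$. Then
$$
\int K\,d|\mu|\le\|D\|+\sum_ie^{-\epsilon u_i/2}<\infty .
$$
Each interval contributes at least $c\epsilon^2$ to $\int\log K/(1+u^2)$. So de Branges's theorem gives $\mu=0$, a contradiction. □

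### S4.3 Logarithmic regime

The case $\Omega=\infty$ of Theorem 2 needs no lower bound.

**Proposition S9.** *In Theorem 2 with $\Omega<\infty$, hidden values approach both endpoints.*

*Proof.* We treat the upper endpoint; the lower one is the same with infima. Write $t=t_1\asymp\log n$.

*Construction.* Fix $\eta,\delta\in(0,1)$. Partition $(\eta,1/\eta]$ into finitely many intervals $(y_{i-1},y_i]$. For each, put $L_i=(1+\delta)\Omega\sqrt{y_i}$, choose $Q_i\in\mathcal K_{L_i}(P)$, and let $D_i=Q_i-P$. On the region where $y\in(y_{i-1},y_i]$ and $x=wy\le\log^3n$, define
$$
\Gamma_n=(1-\eta)\,\kappa(dy)P(dw),\qquad \Gamma_n'=(1-\eta)\,\kappa(dy)\{P+e^{-\delta x/t}D_i\}(dw).
$$
Both measures are nonnegative, and $\Gamma_n\le\Lambda_n^0$ for large $n$. Let $\nu_n$ have rescaling $\Lambda_n^0-\Gamma_n+\Gamma_n'$. Dominated convergence gives
$$
\Phi_n(\nu_n)\to P\Psi+(1-\eta)\sum_i\int_{y_{i-1}}^{y_i}B(y)\,D_if_{ay}\,\kappa(dy). \tag{S10}
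$$

*Reduction to Poisson mixtures.* By superposition, it suffices to compare the pilots generated by $\Gamma_n$ and $\Gamma_n'$. For each of their variants, reveal $y$ and its count $j$ in population 1. The pilot is a randomization of this information, by the same rule in both cases.

Replacing the binomial counts by Poisson counts costs $O(V\log^6n/n)=o(1)$ in total variation. Fix $y\in(y_{i-1},y_i]$. With both integrals restricted to $x\le\log^3n$, let
$$
p_j=\int\mathrm{Poi}(j;x/t)\,dP,\qquad p_j'=\int\mathrm{Poi}(j;x/t)\,d(P+e^{-\delta x/t}D_i).
$$
It suffices to show that $\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2=o(1/V)$, uniformly in $y$. We may assume $D_i\ne0$.

*The Hellinger bound.* With $s=(1+\delta)y/t$, we have
$$
\mathrm{Poi}(j;x/t)\,e^{-\delta x/t}=(1+\delta)^{-j}\,\mathrm{Poi}(j;sw). \tag{S11}
$$
So for a large constant $K$,
$$
\sum_{j>Kt}|p_j'-p_j|\le2(1+\delta)^{-Kt}=o(1/V).
$$
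For $j\le Kt$, Lemma S8(i) gives
$$
|p_j'-p_j|\le8(1+\delta)^{-j}\sqrt{j+2}\,e^{-L_i^2/(8s)}+2e^{-\delta\log^3n/t}.
$$

We also need a lower bound on $p_j+p_j'$. Since $P+Q_i\ge|D_i|$, equation (S11) gives
$$
p_j+p_j'\ge(1+\delta)^{-j}\int_{x\le\log^3n}\mathrm{Poi}(j;sw)\,|D_i|(dw).
$$
Fix $\epsilon\in(0,1)$, put $m=\max(j,\epsilon t)$, and restrict the integral to $m\le sw\le(1+\epsilon)^2m$. On this set $x=O(t^2)$, so $x\le\log^3n$ for large $n$. Also
$$
\mathrm{Poi}(j;sw)\ge e^{-(sw-j)}\,\mathrm{Poi}(j;j)\ge ct^{-1/2}e^{-C\epsilon t}.
$$
Apply Lemma S8(ii) with $u=\sqrt{m/s}$, which tends to infinity and is at most $Ct$. The set has $|D_i|$-mass at least $e^{-C\epsilon t}$. The constants do not depend on $\epsilon$. So $p_j+p_j'\ge(1+\delta)^{-j}e^{-o(t)}$, uniformly in $y$ and $j\le Kt$.

Combining these bounds,
$$
\sum_j\big(\sqrt{p_j}-\sqrt{p_j'}\big)^2\le\sum_{j\le Kt}\frac{(p_j'-p_j)^2}{p_j+p_j'}+o(1/V)\le e^{-L_i^2/(4s)+o(t)}+o(1/V).
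$$
This is $o(1/V)$, because $L_i^2/(4s)\ge(1+\delta)\Omega^2t/4\sim(1+\delta)\log V$. So the limit in (S10) is hidden.

*Reaching the endpoint.* Let $S(L,c)=\sup\{Qf_c:Q\in\mathcal K_L(P)\}$. It is monotone in $L$, and $\sup_w|f_c(w)-f_{c'}(w)|\le|\log(c/c')|$. Considering rational $c$ shows that, outside a countable set of values of $L$, the function $S$ is jointly continuous at $(L,c)$ for every $c>0$.

Choose each $Q_i$ to nearly attain $S(L_i,ay_i)$. Let the mesh, the optimization error, and $\delta$ tend to zero, and then let $\eta\to0$. By bounded and then monotone convergence, the limits in (S10) tend to
$$
\int\{A(y)+B(y)\,S(\Omega\sqrt y,ay)\}\,\kappa(dy),
$$
which is the upper endpoint. □

This completes the proof of Theorem 2.

### S4.4 Two small pilots

**Proposition S10.** *If $\max(N_1,N_2)=O(n/\log n)$, some value other than $P\Psi$ is hidden.*

*Proof.* By enlarging the pilot, we may assume $t_1=t_2=t\asymp\log n$. Choose a compact set $E\subset(0,\infty)$ with $P(E)>0$.

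Let $F\ne0$ be a real even Schwartz function whose Fourier transform is nonnegative and supported in $[-1,1]$. Let $D(dy)$ be the image of $\cos((L+1)u)F(u)\,du$, $u>0$, under $y=u^2$. Then $|D|\le C\kappa$. Also $\hat D$ is nonnegative, is not identically zero, and vanishes on $[-L,L]$.

For a small constant $c_0>0$, add to $\Lambda_n^0$ the measure
$$
c_0\,\mathbf 1(w\in E,\ y\le\log^3n)\,e^{-(1+w)y/t}\,D(dy)P(dw),\qquad x=wy .
$$
The sum is nonnegative for large $n$.

Consider the $\ell_1$ change in the expected $(k_1,k_2)$-ton counts. Poisson approximation and removal of the cutoff each cost $o(1)$. With Poisson counts, the total $k_1+k_2$ has mean $(1+w)y/t$, and its split between the populations depends only on $w$. So (S11) and Lemma S8(i), with $s=2(1+w)/t$, bound the change by
$$
CV\sup_{w\in E}\sum_j2^{-j}\sqrt{j+2}\,\exp\Big(-\frac{L^2t}{16(1+w)}\Big)+o(1).
$$
This tends to zero when $L$ is large. The hidden value is
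$$
P\Psi+c_0\int_E\int\varphi(wy,y)\,D(dy)\,P(dw).
$$

Let $\mathcal L(s)=\int e^{-sy}D(dy)$, which is positive for $s>0$ by (S9). Since $D$ has total mass zero, the inner integral for the total count is $-\mathcal L(aw+b)<0$.

For the shared count it is $\mathcal L(aw+b)-\mathcal L(aw)-\mathcal L(b)$. For $s<s'$, equation (S9) gives
$$
\mathcal L(s)/\mathcal L(s')\le\sqrt{s'/s}\,\exp\{-L^2(1/s-1/s')/4\}.
$$
So for large $L$ the inner integral is positive throughout $E$. In both cases the hidden value differs from $P\Psi$. □

## S5 Proof of Theorem 1 and details on the examples

*Proof of Theorem 1.* Part (a) follows from Proposition S10 and Lemma S6. Part (b) is Theorem 2 with $\Omega=\infty$.

(c) Suppose $P$ is locally determinate. For each integer $i\ge1$, Theorem 2 shows that $\hat I$ has length $o(V)$ in probability when $N_1=\lfloor n/(i\log n)\rfloor$. Letting $i=i(n)\to\infty$ slowly enough gives the first claim.

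Otherwise, take $Q\ne P$ in some $\mathcal K_L(P)$. For any finite $\Omega$, we have $Q\in\mathcal K_{\Omega\sqrt y}(P)$ whenever $y\le(L/\Omega)^2$. Laplace transforms are analytic and determine the law, so $Qf_{ay}\ne Pf_{ay}$ for almost every $y$. The interval of Theorem 2 therefore has positive length. Proposition S9 gives two distinct hidden values, and they stay hidden for every smaller $N_1$.

(e) If $P$ has finite support, then $J_k=\{P\Psi\}$ for $k\ge\iota(P)$, and Theorem 3 applies.

If $P$ has infinite support, then $G_{r-1}\ne G_r$; for $r\ge1$ this follows from Lemma S2. The same lemma shows that their Laplace transforms are ordered. By (S3), every $J_k$ has positive length. Apply Proposition S7 with $k=\lfloor\sigma/(1-\beta)\rfloor$.

(d) Suppose $P$ is moment determinate. The method of moments gives $G_s\to P$ weakly. Since $\Psi$ is sublinear and the first moments are bounded, $G_s\Psi\to P\Psi$. When $N_1=n^{1-o(1)}$, Proposition S5(ii) applies for every fixed $k$. So $\hat I$ has length $o(V)$ in probability.

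Now suppose $P$ is not moment determinate. We claim that the lengths of the $J_k$ are bounded below. If $P$ has an infinite moment, then $J_k$ is eventually constant, and it has positive length by the proof of (e). If some $Q\ne P$ has the same moments as $P$, Lemma S2 bounds every length below by
$$
\int B(y)\,|Qf_{ay}-Pf_{ay}|\,\kappa(dy)>0 .
$$
Each $J_k$ contains $P\Psi$. So a fixed $z\ne P\Psi$ is interior to $J_k$ for infinitely many $k$. For those $k$, Proposition S7 hides $z$ when $N_1=\lfloor n^{1-\sigma/(k+1/2)}\rfloor$. Letting $k\to\infty$ slowly enough hides $z$ for some $N_1=n^{1-o(1)}$. □

**Krein's condition.** We recall the classical argument. Under (1), there is an outer function $O$ in the Hardy space $H^1$ of the upper half-plane with $|O(u)|=|u|p(u^2)$ and $O(-u)=\overline{O(u)}$. It satisfies $\int e^{i\xi u}O(u)\,du=0$ for $\xi\ge0$.

The function $\operatorname{Re}(e^{iLu}O(u))$ is even and nonzero, and its cosine transform vanishes on $[-L,L]$. Its absolute value is at most $|u|p(u^2)$, which is the density of $\pm\sqrt W$. Adding it to that density gives a second member of $\mathcal K_L(P)$.

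**Laws on the powers of four.** Let $P$ be supported on $\{4^m:m\ge0\}$, and let $Q\in\mathcal K_L(P)$. Put
$$
F_R(u)=\Big(\frac{\sin(\pi2^{-R}u)}{u}\Big)^{4R+2}\prod_{m<R}(u^2-4^m)^2 .
$$
This function is even, nonnegative, and integrable. Its exponential type is $(4R+2)\pi2^{-R}$, which is less than $L$ for large $R$. By the Paley–Wiener theorem,
$$
\int F_R(\sqrt w)\,dQ=\int F_R(\sqrt w)\,dP=0 .
$$
So below $4^R$, the measure $Q$ charges only powers of four. Letting $R\to\infty$ shows that $Q$ is supported on $\{4^m:m\ge0\}$. Deleting the $m$th factor from the product then gives $Q(\{4^m\})=P(\{4^m\})$. Hence $Q=P$.
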